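# Gaussian Interference Networks with a Tree of Receivers

Claude

*Autonomous unpublished manuscript*

## Sum-Rate Capacities Beyond the Less-Noisy Ordering

***Abstract:*** **Farsani determined the sum-rate capacity of interference networks whose receivers form a less-noisy sequence. We study scalar Gaussian networks whose receivers form a tree. Each receiver hears the branches below it through gains $|a_i|\le 1$, and the links in the opposite direction are absent or sufficiently strong. This class contains the degraded and the weak many-to-one interference channels. For the latter, the less-noisy ordering requires $\sum_i a_i^2\le 1$. We replace that ordering by two entropy inequalities that use the independence of the transmitters. If $\sum_i a_i^6\le 1$ at every node, successive decoding with Gaussian codebooks and power control achieves the sum-rate capacity for all power constraints. If every non-root user has signal-to-noise ratio at least $\bar P\approx1.535$, successive decoding at full power achieves it for all weak gains and any number of users. The exponent 6 is sharp for the first inequality, and $\bar P$ is sharp for full-power transmission. We also find low-power regions in which time division is optimal for symmetric many-to-one channels with $0<|a|<1$ and sufficiently many users.**

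# I. INTRODUCTION

Few interference networks with more than two receivers have a known sum-rate capacity. Farsani [1] found a large family of them: when the receivers, or groups of receivers, are ordered by suitable less-noisy conditions, successive decoding is optimal (see also [2]). The question behind that work is how far the optimality of such a simple scheme extends.

*The limit of the less-noisy method:* The obstacle is visible in the last example of [1, Sec. IV.B], the many-to-one channel. Its Gaussian version is

$$Y_0=X_0+\sum_{i=1}^K a_iX_i+Z_0,\qquad Y_i=X_i+Z_i,\quad i=1,\dots,K, \tag{1}$$

with unit-variance noises. The weakest hypothesis given for this channel, [1, (169)], asks that $I(U;Y_0|X_0)\le I(U;Y_1,\dots,Y_K|X_0)$ for all independent inputs and all $U$. Take Gaussian inputs of a common small variance and $U=\sum_i a_iX_i$. The hypothesis then forces

$$\sum_{i=1}^K a_i^2\le 1. \tag{2}$$

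Conditioning on $U$ correlates the inputs, so the method effectively lets the interferers cooperate. As a result, the admissible gains shrink as users are added, however large the powers are.

Condition (2) is also the noisy-interference condition of [3]–[5], and it reappears in the outer bound of [6], which covers degraded channels too. The results of [7], [8] allow some interferers to be decoded, but the undecoded ones must still satisfy (2). The capacity is known for all gains within a gap that grows with $K$ [9], and exactly for some symmetric channels with strong gains [10]. Recently, Tan and Jafar [11] enlarged the two-user noisy-interference regime, and Qu et al. [12] treated finite-alphabet channels close to interference-free ones. Gaussian signaling with power control cannot be presumed optimal, since it fails for some two-user channels [13].

We work with a class of tree networks (Definition 1) that contains both (1) and the degraded Gaussian interference channel. All gains toward the root satisfy $|a_i|\le1$, and links away from the root are absent or sufficiently strong. We obtain three results.

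1. If $\sum_i a_i^6\le1$ at every node, the sum-rate capacity is determined **for all powers** (Theorem 3). It is the concave envelope of the Gaussian successive-decoding rate. For example, at $a^2=1/10$, condition (2) allows ten interferers and this result allows a thousand.
2. If every non-root user has power at least $\bar P\approx 1.535$ (1.86 dB), the sum-rate capacity is determined **for all weak gains and any number of users** (Theorem 4). Full power is optimal, and no smaller threshold has this property.
3. For the symmetric channel (1) with fixed $0<|a|<1$ and all sufficiently large $K$, time division is optimal on an explicit triangle of low powers (Theorem 5).

Rather than order the receivers by the information they hold, the first converse compares how far their signals are from Gaussian. Let $\mathcal D(Y)$ be the relative entropy of $Y$ from the Gaussian vector with the same mean and covariance. We prove that, in every dimension and for independent inputs,

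$$\mathcal D\Big(\sum_i a_iX_i+Z\Big)\le\sum_i\mathcal D(X_i+Z)\qquad\text{whenever}\quad\sum_i a_i^6\le1. \tag{3}$$

In words, what structured codebooks save at receiver 0 is at most what they lose at their own receivers. All Gaussian inputs give equality in (3), so it remains tight when the optimal scheme uses power control.

Several ingredients come from earlier work. Projecting scores and integrating Fisher information go back to Stam [14] and Barron [15]. Combining this with an orthogonal decomposition is the method of [16], [17], and [11] also compares two entropies along a path. The third-moment perturbation in Section IV.C follows Abbe and Zheng [18]. Nair and Ng [19] used eigenvalue inequalities to remove temporal correlation from Gaussian inputs. The additional idea here is to let all branches share one noise and to bound the resulting overlap by its Hermite degree.

Section II gives the model and four lemmas. Section III proves the two entropy inequalities, and Section IV derives the capacity results.

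# II. PRELIMINARIES

Logarithms are natural, and $\psi(x)=\frac12\log(1+x)$. The letter $Z$, with or without a subscript, denotes a standard Gaussian vector independent of the inputs. We write $\mathbf I$ for the identity matrix, $\preceq$ for the semidefinite order and $\|A\|$ for the operator norm. All inputs have finite second moments.

***Definition 1:*** **Tree network**

*Take a rooted tree with $L$ nodes, and let $\mathrm{ch}(j)$ be the set of children of node $j$. Transmitter $j$ sends an independent message to receiver $j$ under the constraint $\frac1n\mathbb E|X_j^n|^2\le P_j$, where $P_j>0$. The outputs are*

$$Y_j=S_j+T_j+Z_j,\qquad S_j=X_j+\sum_{i\in\mathrm{ch}(j)}a_iS_i, \tag{4}$$

*where $T_{\rm root}=0$ and $T_i=b_i(X_j+T_j)$ for $i\in\mathrm{ch}(j)$. Each non-root node satisfies $0<|a_i|\le1$, and either $b_i=0$ or $|a_ib_i|\ge1$.*

Thus $S_j$ collects the signals of the subtree at $j$, and $T_j$ those of the ancestors of $j$. A path with $b_i=1/a_i$ is a degraded Gaussian interference channel. A star with $b_i=0$ is the channel (1).

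For a power vector $p$, define

$$s_j(p)=p_j+W_j(p),\qquad W_j(p)=\sum_{i\in\mathrm{ch}(j)}a_i^2s_i(p),\qquad r_j(p)=\psi\Big(\frac{p_j}{1+W_j(p)}\Big). \tag{5}$$

For weights $\mu_j>0$, the weighted sum-rate with power control is

$$\mathcal R_\mu(P)=\sup\Big\{\sum_t\alpha_t\sum_j\mu_jr_j(p^t)\ :\ \alpha_t\ge0,\ \sum_t\alpha_t=1,\ p^t\ge 0,\ \sum_t\alpha_tp^t\le P\Big\}, \tag{6}$$

where $t$ runs over finitely many phases. For fixed vectors $p^t$ this is a linear program with $L+1$ constraints, so $L+1$ phases suffice.

Let $X\in\mathbb R^n$ be centered and let $Y=X+Z$. The score of $Y$ (the gradient of its log-density) and its Fisher matrix satisfy

$$\rho=-\mathbb E[Z|Y],\qquad J=\mathrm{Cov}\,\rho=-\mathbb E[\rho Z^T],\qquad \mathbb E[\rho Y^T]=-\mathbf I. \tag{7}$$

The last identity shows that $J$ is invertible. Put

$$\mathcal J(Y)=\mathrm{tr}(J\,\mathrm{Cov}\,Y)-n,\qquad \Phi(X,P)=\mathbb E\Big|\rho+\frac{Y}{1+P}\Big|^2 .$$

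Write $D(Y\|v)$ for the relative entropy of $Y$ from $\mathcal N(0,v\mathbf I)$, so that

$$h(Y)=\frac n2\log(2\pi v)+\frac{\mathbb E|Y|^2}{2v}-D(Y\|v). \tag{8}$$

We use two integrated forms of de Bruijn's identity [14], [15]:

$$\mathcal D(Y)=\int_0^\infty\mathcal J\big(e^{-t}Y+\sqrt{1-e^{-2t}}\,Y^G\big)\,dt, \tag{9}$$

$$D(X+Z\|1+P)=\frac12\int_0^P\Phi\big(\sqrt{y/P}\,X,\ y\big)\,\frac{dy}{y}. \tag{10}$$

Here $Y^G$ is an independent centered Gaussian vector with the covariance of $Y$. Formula (9) is the usual Ornstein–Uhlenbeck representation, applied after whitening $Y$. For (10), note that $D(X+\sqrt\nu Z\|P+\nu)$ has derivative $-\Phi(X/\sqrt\nu,P/\nu)/(2\nu)$ in $\nu$. It tends to zero as $\nu\to\infty$, by (8) and $h(X+\sqrt\nu Z)\ge h(\sqrt\nu Z)$.

***Lemma 1)*** *With the notation of (7), let $u=Y+J^{-1}\rho$. Then $u$ is centered, $\mathbb E[uZ^T]=0$, and*

$$\mathrm{Cov}(X-u)=J^{-1}-\mathbf I,\qquad \mathcal J(Y)=\mathbb E\langle u,Ju\rangle=\mathbb E\langle X,Ju\rangle. \tag{11}$$

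*Moreover, every square-integrable function of $Y$ that is uncorrelated with $Z$ is uncorrelated with $X-u$.*

*Proof of Lemma 1)* From (7), $\mathbb E[uZ^T]=0$ and

$$\mathrm{Cov}\,u=\mathbb E[uY^T]=\mathbb E[uX^T]=\mathrm{Cov}\,Y-J^{-1}.$$

Also $X-u=-Z-J^{-1}\rho$, which has covariance $J^{-1}-\mathbf I$. If $\mathbb E[\varphi(Y)Z^T]=0$, then $\mathbb E[\varphi(Y)\rho^T]=0$ by (7), and the last claim follows. ■

We next describe the coupling used in both inequalities. Let $X_i\in\mathbb R^{n_i}$, $i=1,\dots,K$, be independent and centered. Let $A_i$ be $n\times n_i$ matrices with $\|A_i\|\le1$. With further independent standard Gaussian vectors $N_i$, set

$$V=\sum_iA_iX_i+Z,\qquad Z_i=A_i^TZ+(\mathbf I-A_i^TA_i)^{1/2}N_i,\qquad Y_i=X_i+Z_i. \tag{12}$$

Each $Z_i$ is standard Gaussian, and $Z-A_iZ_i$ is independent of $Z_i$. Hence $V-A_iY_i$ is independent of $(X_i,Z_i)$. Consequently, for integrable $\varphi(V)$,

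$$\mathbb E[\varphi(V)\,|\,X_i,Z_i]\ \text{ is a function of }Y_i. \tag{13}$$

The $Z_i$ are correlated with one another, so no bound on $\sum_i\|A_i\|^2$ is needed.

***Lemma 2)*** *Let $G$ be a centered, square-integrable, vector-valued function of $(X_1,\dots,X_K,Z)$, and let $G_i=\mathbb E[G|X_i,Z_i]$. Take $k=1$ in general, or $k=2$ if $\mathbb E[GZ^T]=0$. There are positive semidefinite matrices $C_0,\dots,C_K$ such that*

$$C_0+\sum_{i=1}^KC_i\preceq\mathrm{Cov}\,G,\qquad \mathrm{Cov}\,G_i\preceq C_i+\|A_i\|^{2k}C_0. \tag{14}$$

*Proof of Lemma 2)* Let $f=\mathbb E[G|Z]$ and $d_i=\mathbb E[G|X_i,Z]-f$. Given $Z$, the $d_i$ are independent and centered. Therefore $f,d_1,\dots,d_K$ and $G-f-\sum_id_i$ are mutually uncorrelated. Taking $C_0=\mathrm{Cov}f$ and $C_i=\mathrm{Cov}\,d_i$ gives the first inequality.

Next, $G_i=\mathbb E[f|Z_i]+\mathbb E[d_i|X_i,Z_i]$. The second term is centered given $Z_i$, so the two terms are uncorrelated. The second has covariance at most $C_i$.

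For the first term, a singular value decomposition of $A_i$ splits $(Z,Z_i)$ into independent scalar pairs with correlations at most $\|A_i\|$, together with unpaired independent coordinates. By Mehler's formula, conditioning on $Z_i$ preserves Hermite degree and multiplies the norm of the degree-$l$ component by at most $\|A_i\|^l$. The expansion of $f$ has no component of degree below $k$. Applying this to $\langle x,f\rangle$ for each fixed vector $x$ gives $\mathrm{Cov}\,\mathbb E[f|Z_i]\preceq\|A_i\|^{2k}C_0$. ■

The power thresholds will be expressed through the functions

$$g(x)=\log(1+x)-\frac{x}{1+x},\qquad q(x)=\frac{x^2}{g(x)},\qquad \eta(x)=\frac{xg'(x)}{g(x)}=\frac{q(x)}{(1+x)^2}. \tag{15}$$

Since $g'(x)=x/(1+x)^2$, the function $g$ is an increasing bijection of $[0,\infty)$. By continuity, $q(0)=\eta(0)=2$.

***Lemma 3)***

*A. The function $q$ is increasing, $\eta$ is decreasing, and $0\le q''\le4$.*

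*B. If $K>1$ and $c>\sqrt K$, then $Kg(x)-g(cx)$ has exactly one positive zero. It is negative before that zero and positive after it. For $K=c=2$, denote the zero by $\bar P\approx1.535$.*

*C. The function $Q(x)=x^2/g(\max\{x,\bar P\})$ satisfies $Q(x)+Q(y)\le Q(x+y)$ for all $x,y\ge0$.*

*Proof of Lemma 3)* We have $1/q(x)=\int_0^1s(1+xs)^{-2}ds$. This integral decreases in $x$, and it increases after multiplication by $(1+x)^2$. This proves both monotonicity claims.

Give $s$ the probability density proportional to the integrand, and put $w=s/(1+xs)$. Then $0\le w\le\beta$, where $\beta=1/(1+x)$. Differentiating twice gives

$$q''=q\,\big(8(\mathbb Ew)^2-6\,\mathbb Ew^2\big)\le 2q\beta^2=2\eta\le4.$$

The density of $w$ is proportional to $w/(1-xw)$, which increases on $[0,\beta]$. It is therefore a mixture of uniform densities on intervals $[\tau,\beta]$. Hence

$$\mathbb Ew^2=\tfrac13\mathbb E(\beta^2+\beta\tau+\tau^2)\le\tfrac13(\beta^2+2\beta\,\mathbb E\tau)\le\tfrac13(\beta+\mathbb E\tau)^2=\tfrac43(\mathbb Ew)^2,$$

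so $q''\ge0$.

For Part B, the derivative of $Kg(x)-g(cx)$ has the sign of $(\sqrt K-c)+c(\sqrt K-1)x$. The function thus starts at zero, decreases, and then increases to infinity.

For Part C, let $\bar g=g(\bar P)$. Since $2g(2)>g(4)$, we have $\bar P<2$ and $\bar g<g(2)<1/2$. Now $Q(x)=\min\{x^2/\bar g,\ q(x)\}$, and $Q(x)+Q(y)\le(x+y)^2/\bar g$ is immediate. It remains to show that

$$H(x,y)=q(x+y)-Q(x)-Q(y)\ge0.$$

In either variable, $H$ is concave on $[0,\bar P]$ because $q''\le4<2/\bar g$. It is nondecreasing on $[\bar P,\infty)$ because $q$ is convex. So it suffices to check $x,y\in\{0,\bar P\}$. There $H(0,0)=2$ and $H(\bar P,0)=H(0,\bar P)=0$, while $g(2\bar P)=2\bar g$ gives $H(\bar P,\bar P)=0$. ■

The last lemma reduces block covariance matrices to power control. We write $x\succ y$ when $x$ majorizes $y$, which includes equality of their sums. We write $\lambda(B)$ for the decreasingly ordered eigenvalues of a symmetric matrix $B$. Three standard facts are needed [20]:

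- $\lambda(B)+\lambda(B')\succ\lambda(B+B')$.
- $B\preceq B'$ implies $\lambda(B)\le\lambda(B')$ entrywise.
- If $x\succ y$, then $x$ is reached from $y$, up to order, by finitely many transfers from an entry to another entry at least as large.

***Lemma 4)*** *Assign an $n\times n$ covariance matrix $\Sigma_j$ to each node of a tree network, and let $B_j=\sum_{i\in\mathrm{ch}(j)}a_i^2(\Sigma_i+B_i)$. There are power vectors $p^1,\dots,p^n$ such that, for every $j$,*

$$\sum_tp_j^t=\mathrm{tr}\,\Sigma_j,\qquad \sum_tr_j(p^t)\ge\frac12\log\frac{\det(\mathbf I+B_j+\Sigma_j)}{\det(\mathbf I+B_j)}. \tag{16}$$

*Proof of Lemma 4)* We first prove a claim about positive vectors. If $x\ge y$ and $y'\succ y$, then some $x'$ satisfies

$$x'\ge y',\qquad x'\succ x,\qquad \prod_t\frac{x'_t}{y'_t}\ge\prod_t\frac{x_t}{y_t}.$$

It suffices to treat one transfer from $y_l$ to $y_k\ge y_l$. Exchanging $x_k$ and $x_l$ if necessary, we may assume $x_k\ge x_l$; the exchange preserves $x\ge y$. Perform the transfer continuously. While $y_k<x_k$, keep $x$ fixed, so that $y_ky_l$ decreases. If $y_k$ reaches $x_k$, apply the rest of the transfer to both vectors. Then $x_k/y_k$ stays equal to 1 and $x_l/y_l$ does not decrease. This proves the claim.

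We now construct the powers from the leaves upward, maintaining the additional property $(s_j(p^t))_t\succ\lambda(\Sigma_j+B_j)$. At node $j$, permute the phases separately within each child's subtree so that every sequence $(s_i(p^t))_t$ is nonincreasing. This changes no total rate or total power within those subtrees. It gives

$$y':=(1+W_j(p^t))_t\ \succ\ y:=\lambda(\mathbf I+B_j).$$

Apply the claim with $x=\lambda(\mathbf I+B_j+\Sigma_j)$, and set $p^t_j=x'_t-y'_t$. Both (16) and the additional property follow. ■

# III. ONE RECEIVER AND SEVERAL INDEPENDENT BRANCHES

This section proves the two inequalities that replace the less-noisy conditions. The first measures each signal against the Gaussian vector with the same covariance.

***Theorem 1)*** *Let $X_1,\dots,X_K$ be independent random vectors. Let the matrices $A_i$ and the weights $\theta_i$ satisfy*

$$\|A_i\|\le1,\qquad\theta_i\ge1,\qquad\sum_i\|A_i\|^6/\theta_i\le1. \tag{17}$$

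*Then*

$$\mathcal D\Big(\sum_iA_iX_i+Z\Big)\le\sum_i\theta_i\,\mathcal D(X_i+Z_i). \tag{18}$$

*Proof of Theorem 1)* Center the inputs, use the coupling (12), and write $a_i=\|A_i\|$ and $S=\sum_iA_iX_i$. Let $(J,u)$ and $(J_i,u_i)$ be the objects of Lemma 1 for $V=S+Z$ and for $Y_i=X_i+Z_i$.

By (13), $\varphi_i=\mathbb E[u|X_i,Z_i]$ is a function of $Y_i$. It is uncorrelated with $Z_i$, because $\mathbb E[uZ_i^T]=\mathbb E[uZ^T]A_i=0$. Lemma 1 therefore shows that

$$\varphi_i\text{ and }u_i\text{ are both uncorrelated with }X_i-u_i. \tag{19}$$

*Step 1: A lower bound on $J^{-1}$.* Apply Lemma 2 with $k=2$ to $G=S-u$, which has covariance $J^{-1}-\mathbf I$. Here

$$G_i=A_iX_i-\varphi_i=A_i(X_i-u_i)+(A_iu_i-\varphi_i).$$

By (19) and (11), $\mathrm{Cov}\,G_i\succeq E_i$, where $E_i=A_i(J_i^{-1}-\mathbf I)A_i^T$. Thus (14) gives

$$\sum_i\omega_iE_i\preceq J^{-1}-\mathbf I\qquad\text{whenever}\quad0\le\omega_i\le1,\quad\sum_i\omega_ia_i^4\le1. \tag{20}$$

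Define

$$\Omega_i=\theta_i^{-1}A_iJ_i^{-1}A_i^T=\theta_i^{-1}(A_iA_i^T+E_i).$$

Use (20) first with one weight equal to 1 and the others 0, and then with $\omega_i=a_i^4/\theta_i$. Both choices are allowed by (17). They yield

$$\Omega_i\preceq J^{-1},\qquad\sum_ia_i^4\Omega_i\preceq\Big(\sum_i\frac{a_i^6}{\theta_i}\Big)\mathbf I+J^{-1}-\mathbf I\preceq J^{-1}. \tag{21}$$

*Step 2: A Fisher information inequality.* Apply Lemma 2 with $k=2$ again, now to $G=Ju$, for which $G_i=J\varphi_i$. By (14), (21) and (11),

$$\sum_i\mathbb E\langle G_i,\Omega_iG_i\rangle\le\sum_i\mathrm{tr}(\Omega_iC_i)+\mathrm{tr}\Big(\sum_ia_i^4\Omega_iC_0\Big)\le\mathrm{tr}(J^{-1}\mathrm{Cov}\,G)=\mathcal J(V). \tag{22}$$

On the other hand, (11), (19) and the Cauchy–Schwarz inequality give

$$\begin{aligned}\mathcal J(V)&=\sum_i\mathbb E\langle G_i,A_iX_i\rangle=\sum_i\mathbb E\langle G_i,A_iu_i\rangle\\&\le\Big(\sum_i\mathbb E\langle G_i,\Omega_iG_i\rangle\Big)^{1/2}\Big(\sum_i\theta_i\,\mathbb E\langle u_i,J_iu_i\rangle\Big)^{1/2}.\end{aligned}$$

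Combining this with (22), we obtain

$$\mathcal J(V)\le\sum_i\theta_i\,\mathcal J(Y_i). \tag{23}$$

*Step 3: Integration.* Let $X_i^G$ be independent centered Gaussian vectors with the covariances of the $X_i$. Apply (23) to the independent inputs $e^{-t}X_i+\sqrt{1-e^{-2t}}X_i^G$. The resulting outputs have the laws of $e^{-t}V+\sqrt{1-e^{-2t}}V^G$ and $e^{-t}Y_i+\sqrt{1-e^{-2t}}Y_i^G$. Integrating over $t$ and using (9) proves (18). ■

***Remark 1:*** For scalar gains, (20) gives $J^{-1}-\mathbf I\succeq\sum_ia_i^2(J_i^{-1}-\mathbf I)$ when $\sum_ia_i^4\le1$. Splitting $Z$ into independent pieces and using the matrix form of Stam's inequality gives this only under (2).

The second inequality uses fixed white Gaussian references. It requires no bound on the number of branches once the reference powers reach $\bar P$.

***Theorem 2)*** *Let $0<|a_i|\le1$, $P_i>0$ and $W=\sum_ia_i^2P_i$. Suppose that*

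$$\sum_i\frac{(a_i^2P_i)^2}{g(\min\{P_i,W\})}\le\frac{W^2}{g(W)}. \tag{24}$$

*Then all independent centered $X_1,\dots,X_K\in\mathbb R^n$ satisfy*

$$D\Big(\sum_ia_iX_i+Z\,\Big\|\,1+W\Big)\le\sum_iD(X_i+Z_i\|1+P_i). \tag{25}$$

*Condition (24) holds if $K=1$. It also holds, for every $K$, if all $P_i\ge\bar P$.*

*Proof of Theorem 2)*

*Step 1: A Fisher information inequality.* Take scalars $0<|c_i|\le1$ and $y_i>0$, and put $y=\sum_ic_i^2y_i$. We claim that

$$(1+y)^2\,\Phi\Big(\sum_ic_iX_i,\ y\Big)\le\sum_i\frac{c_i^2}{\omega_i}(1+y_i)^2\,\Phi(X_i,y_i) \tag{26}$$

whenever $0<\omega_i\le1$ and $\sum_i\omega_ic_i^2\le1$.

Use (12) with $A_i=c_i\mathbf I$, and define

$$G=\mathbb E\Big[\sum_ic_iX_i-yZ\,\Big|\,V\Big],\qquad v_i=\mathbb E[X_i-y_iZ_i\,|\,Y_i].$$

By (7), $\mathbb E|G|^2$ is the left side of (26), and $\mathbb E|v_i|^2=(1+y_i)^2\Phi(X_i,y_i)$. The conditional mean of $Z_i$ given $Z$ and the inputs is $c_iZ$. Together with (13), this gives

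$$\mathbb E|G|^2=\sum_ic_i\,\mathbb E\langle G,X_i-y_iZ_i\rangle=\sum_ic_i\,\mathbb E\langle G_i,v_i\rangle.$$

Lemma 2 with $k=1$ gives $\sum_i\omega_i\mathbb E|G_i|^2\le\mathbb E|G|^2$. The Cauchy–Schwarz inequality now proves (26).

*Step 2: Choice of the path.* Put $\hat P_i=\min\{P_i,W\}$ and $\pi_i=a_i^2P_i/W$. For $0<y\le W$, define $y_i=y_i(y)$ by

$$\frac{g(y_i)}{g(\hat P_i)}=\frac{g(y)}{g(W)}. \tag{27}$$

Then $y_i\le y$, and $y_i$ increases from 0 to $\hat P_i$. By Part A of Lemma 3,

$$\frac{d\log y_i}{d\log y}=\frac{\eta(y)}{\eta(y_i)}\le1.$$

Thus $y/y_i$ is nondecreasing in $y$, and $y/y_i\le W/\hat P_i$.

Apply (26) to the inputs $\sqrt{y_i/P_i}\,X_i$ with

$$c_i=a_i\sqrt{\frac{yP_i}{Wy_i}},\qquad\omega_i=c_i^2\,\frac{q(y_i)}{q(y)}.$$

We check the hypotheses. First, $c_i^2=\pi_iy/y_i$, so $\sum_ic_i^2y_i=y$. Second,

$$\omega_i\le c_i^2\le\pi_iW/\hat P_i=\max\{a_i^2,\pi_i\}\le1.$$

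Third, by (27) and (24),

$$\sum_i\omega_ic_i^2=\sum_i\pi_i^2\frac{g(y)}{g(y_i)}=\sum_i\pi_i^2\frac{g(W)}{g(\hat P_i)}\le1.$$

Since $q(x)=(1+x)^2\eta(x)$, inequality (26) becomes

$$\Phi\Big(\sqrt{y/W}\sum_ia_iX_i,\ y\Big)\le\sum_i\frac{d\log y_i}{d\log y}\,\Phi\big(\sqrt{y_i/P_i}\,X_i,\ y_i\big).$$

Integrate against $dy/(2y)$ over $(0,W]$. Since $\hat P_i\le P_i$ and $\Phi\ge0$, formula (10) gives (25).

*Step 3: Verification of (24).* If all $P_i\ge W$, then (24) reads $\sum_i\pi_i^2\le1$, which is true. This covers $K=1$.

Now let all $P_i\ge\bar P$. The case $W\le\bar P$ has just been covered. If $W>\bar P$, then $\min\{P_i,W\}\ge\max\{a_i^2P_i,\bar P\}$. By Part C of Lemma 3, the left side of (24) is at most

$$\sum_iQ(a_i^2P_i)\le Q(W)=W^2/g(W).\qquad■$$

# IV. MULTI-RECEIVER NETWORKS

## IV.A) Outer bounds and sum-rate capacities

We now apply the inequalities of Section III at every node of the tree.

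***Theorem 3)*** *Consider a tree network and positive weights $\mu_j$. Suppose that, at every node $j$,*

$$\mu_i\ge\mu_j\ \text{ for all }i\in\mathrm{ch}(j),\qquad\sum_{i\in\mathrm{ch}(j)}\frac{\mu_j}{\mu_i}\,a_i^6\le1. \tag{28}$$

*Then, for all power constraints, the maximum of $\sum_j\mu_jR_j$ over the capacity region equals $\mathcal R_\mu(P)$. In particular, if $\sum_{i\in\mathrm{ch}(j)}a_i^6\le1$ at every node, then*

$$\mathcal C_{sum}=\sup\ \sum_{t=1}^{L+1}\alpha_t\sum_j\psi\Big(\frac{p_j^t}{1+W_j(p^t)}\Big), \tag{29}$$

*where the supremum is over the time fractions and powers allowed in (6).*

*Proof of Theorem 3)*

*Achievability.* Fix a phase with powers $p$, and use independent Gaussian codebooks with rates just below $r_j(p)$. We claim that the codewords appearing in $T_j+X_j$ can be decoded successively in independent Gaussian noise of variance at most $1+W_j(p)$. At the root this is the point-to-point coding theorem.

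Let $i\in\mathrm{ch}(j)$, and consider $T_i+X_i$ in noise of variance at most $1+W_i(p)$. If $b_i\neq0$, divide by $b_i$ and count $X_i$ as noise. The result is $T_j+X_j$ in noise of variance at most

$$\frac{1+s_i(p)}{b_i^2}\le a_i^2\big(1+s_i(p)\big)\le1+W_j(p).$$

By induction, $T_i$ can be decoded and removed. If $b_i=0$, there is nothing to remove. In both cases $X_i$ is then decodable, which proves the claim. Receiver $j$ sees noise of variance exactly $1+W_j(p)$ when it treats its descendants as noise. Time-sharing among phases achieves (6).

*Converse.* Consider a code of length $n$; all signals now denote blocks. Give receiver $j$ the signal $T_j$, which is independent of all inputs in the subtree at $j$. Fano's inequality gives

$$n(R_j-\epsilon_n)\le h(S_j+Z_j)-h(V_j),\qquad V_j=\sum_{i\in\mathrm{ch}(j)}a_iS_i+Z_j, \tag{30}$$

where $\epsilon_n\to0$. Let $\Sigma_j=\mathrm{Cov}X_j$, and define $B_j$ as in Lemma 4. The right side of (30) equals

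$$\frac12\log\frac{\det(\mathbf I+B_j+\Sigma_j)}{\det(\mathbf I+B_j)}+\mathcal D(V_j)-\mathcal D(S_j+Z_j). \tag{31}$$

The signals $S_i$, $i\in\mathrm{ch}(j)$, come from disjoint subtrees and are independent. Theorem 1 with $\theta_i=\mu_i/\mu_j$ gives

$$\mu_j\mathcal D(V_j)\le\sum_{i\in\mathrm{ch}(j)}\mu_i\mathcal D(S_i+Z_i).$$

At a leaf, both sides are zero. Each non-root node has exactly one parent, and $\mathcal D\ge0$. Hence the $\mathcal D$ terms in (31) have a nonpositive weighted sum. Lemma 4 now gives

$$\sum_j\mu_j(R_j-\epsilon_n)\le\frac1n\sum_{t=1}^n\sum_j\mu_jr_j(p^t)\le\mathcal R_\mu(P),$$

because $\mathrm{tr}\,\Sigma_j\le nP_j$. ■

***Remark 2:*** Every tree network satisfies (28) for weights that grow fast enough toward the leaves. So Theorem 3 determines a family of supporting hyperplanes of the capacity region even when the sixth-power condition fails.

***Theorem 4)*** *Consider a tree network. Suppose that $s_i(P)\ge\bar P$ for every node $i$ that has a sibling. This holds, in particular, if every non-root user has $P_i\ge\bar P$. Then*

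$$\mathcal C_{sum}=\sum_j\psi\Big(\frac{P_j}{1+W_j(P)}\Big). \tag{32}$$

*More generally, (32) holds if, at each non-leaf node, the gains and the reference powers $s_i(P)$ of its children satisfy (24).*

*Proof of Theorem 4)* Achievability was shown above. For the converse, start from (30) and center the inputs. This leaves the entropies unchanged and does not increase the powers.

Write $s_j=s_j(P)$ and $W_j=W_j(P)$, and let $\delta_j=s_j-\frac1n\mathbb E|S_j|^2$. By independence of the inputs, $\delta_j\ge0$. By (8), the right side of (30) equals

$$nr_j(P)-\frac{n\delta_j}{2(1+s_j)}+\frac{n\sum_{i\in\mathrm{ch}(j)}a_i^2\delta_i}{2(1+W_j)}+D(V_j\|1+W_j)-D(S_j+Z_j\|1+s_j).$$

Sum over $j$. The $\delta$ terms have a nonpositive sum, since $a_i^2(1+s_i)\le1+W_j$ for $i\in\mathrm{ch}(j)$. The relative entropies have a nonpositive sum by Theorem 2. ■

For the many-to-one channel (1), Theorem 4 says that

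$$\mathcal C_{sum}=\psi\Big(\frac{P_0}{1+\sum_ia_i^2P_i}\Big)+\sum_{i=1}^K\psi(P_i)$$

for every $K$ and every $P_0$, provided that $|a_i|\le1$ and $P_i\ge\bar P$ for $i=1,\dots,K$.

## IV.B) Generalizations

The weights in Theorem 3 also give sum-rate capacities outside the sixth-power condition. The idea is to reveal some interferers to receiver 0, which costs nothing when the optimal scheme separates the two groups in time.

***Theorem 5)*** *Consider (1) with $a_i=a$, $0<|a|\le1$, and $P_i=P$ for $i=1,\dots,K$. Suppose that an integer $1\le m\le K$ satisfies*

$$m^2a^6\le K<m^2a^4. \tag{33}$$

*Let $c=ma^2$, and let $P^*$ be the positive solution of $g(cP^*)=Kg(P^*)$. If $P_0+cP\le cP^*$, then*

$$\mathcal C_{sum}=\max_{0<\alpha<1}\Big\{\alpha\,\psi\Big(\frac{P_0}{\alpha}\Big)+(1-\alpha)K\,\psi\Big(\frac{P}{1-\alpha}\Big)\Big\}. \tag{34}$$

*Proof of Theorem 5)* Time division between user 0 and the group of interferers achieves (34).

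For the converse, keep a set $\mathcal M$ of $m$ interferers and reveal the others to receiver 0. By (33), Theorem 3 applies to $R_0+\frac Km\sum_{i\in\mathcal M}R_i$. By concavity, equal powers for these $m$ users are best in each phase. Averaging over $\mathcal M$ shows that $2\mathcal C_{sum}$ is at most the largest time average, under the power constraints, of

$$f(p_0,p)=\log\Big(1+\frac{p_0}{1+cp}\Big)+K\log(1+p).$$

For $0<\hat p\le P^*$, define $\hat p_0$ by $g(\hat p_0)=Kg(\hat p)$. Part B of Lemma 3 gives $\hat p_0\le c\hat p$, with equality at $\hat p=P^*$. The quantity $P_0/\hat p_0+P/\hat p$ tends to infinity as $\hat p\to0$ and is at most 1 at $\hat p=P^*$. Choose $\hat p$ so that it equals 1.

Consider

$$\Lambda(p_0,p)=f(p_0,p)-\frac{p_0}{1+\hat p_0}-\frac{Kp}{1+\hat p}.$$

For fixed $p$, it is maximized by $p_0=(\hat p_0-cp)^+$. The resulting function $F(p)$ is continuously differentiable. Except at $cp=\hat p_0$,

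$$F''(p)=-\frac{K}{(1+p)^2}+\frac{c^2}{(1+cp)^2}\,\mathbf 1\{cp<\hat p_0\}.$$

This changes sign once, from positive to negative. The point $\hat p$ lies in the concave part, and $F'(\hat p)=0$. Also,

$$F(0)=g(\hat p_0)=Kg(\hat p)=F(\hat p).$$

Therefore the maximizers of $\Lambda$ are exactly $(\hat p_0,0)$ and $(0,\hat p)$.

Mixing these two points with fractions $P_0/\hat p_0$ and $P/\hat p$ uses both power budgets exactly. The mixture thus maximizes the time average of $f$, and it is a scheme of the form (34). ■

***Remarks 3:***

1. For each fixed $0<|a|<1$, an integer $m$ satisfying (33) exists for all sufficiently large $K$.
2. Under the hypotheses of Theorem 5, $(P_0,P)$ does not maximize $\Lambda$. Treating interference as noise with constant-power Gaussian codebooks is therefore strictly suboptimal. For example, take $K=m=8$ and $a^2=1/2$, so that $\sum_ia_i^6=1$ and $P^*\approx0.275$. This shows that power control cannot be dropped from (29).

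*Multiple antennas:* Let all $b_i=0$ and $S_j=H_jX_j+\sum_{i\in\mathrm{ch}(j)}A_iS_i$, with arbitrary matrices $H_j$ and $\sum_{i\in\mathrm{ch}(j)}\|A_i\|^6\le1$. Theorem 1 still removes the $\mathcal D$ terms from (31), and Gaussian vector codebooks achieve the remaining log-determinants. The sum-rate capacity is thus the supremum of their normalized sum over block lengths and admissible covariance matrices. We do not claim a single-letter formula in this case.

*Cross messages:* Suppose that, in (1) with $|a_i|\le1$, each transmitter $i\ge1$ has a message $M_i'$ for receiver 0 in addition to its own message $M_i$. Up to Fano terms, the two rates of transmitter $i$, multiplied by $n$, add up to at most

$$I(M_i;Y_i)+I(M_i';a_iX_i+Z_0|M_i)\le I(X_i;Y_i).$$

The message of transmitter 0 is bounded by $I(X_0;Y_0)$. So the total rate obeys the sum of the bounds (30), and the sum-rate capacities above also hold for the many-to-one X channel. A reduction of this kind appears in [7].

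## IV.C) A note on sharpness

***Proposition 1)***

*A. If $\sum_ia_i^6>1$, the inequality in (3) fails for some bounded scalar inputs. In that case there are powers for which, in (1) with interference treated as noise, non-Gaussian inputs give a larger sum-rate than Gaussian inputs of the same powers.*

*B. Theorem 4 becomes false if $\bar P$ is replaced by any smaller number.*

*Proof of Proposition 1)* Let $\xi$ be bounded and centered, with variance $\sigma^2$ and third moment $\kappa$. Taylor expansion in $\sqrt s$ gives

$$\mathbb E[\xi\,|\,\sqrt s\,\xi+Z=y]=\sqrt s\,\sigma^2y+\tfrac12s\kappa(y^2-1)+O\big(s^{3/2}(1+|y|^3)\big).$$

The remainder is uniform because all posterior moments of $\xi$ are bounded. Hence the best linear estimator has excess mean-square error $\frac12s^2\kappa^2+O(s^{5/2})$. The identity $\frac{d}{ds}I(\xi;\sqrt s\,\xi+Z)=\frac12\mathrm{mmse}(s)$ of [21] then gives

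$$\mathcal D(\varepsilon\xi+Z)=\kappa^2\varepsilon^6/12+O(\varepsilon^7).$$

Take $X_i=\varepsilon\xi_i$, with independent bounded centered $\xi_i$ of third moment $a_i^3$. Let $\gamma=\sum_ia_i^6$ and $V=\sum_ia_iX_i+Z$. Third moments add, so

$$\mathcal D(V)-\sum_i\mathcal D(X_i+Z_i)=(\gamma^2-\gamma)\varepsilon^6/12+O(\varepsilon^7).$$

This is positive for small $\varepsilon$. With $X_0\sim\mathcal N(0,P_0)$, the sum-rate exceeds its Gaussian value by this amount minus $\mathcal D(X_0+V)$. The last term is at most $\psi(\mathrm{Var}\,V/P_0)$, which vanishes as $P_0\to\infty$. This proves Part A.

For Part B, take (1) with $K=2$, $a_1=a_2=1$, $P_1=P_2=P<\bar P$ and any $P_0>0$. The Gaussian sum-rate at powers $(p_0,p,p)$ is

$$2\psi(p)-\psi(2p)+\psi(p_0+2p).$$

Silence both interferers for a fraction $\varepsilon$ of the time, and let them use power $P/(1-\varepsilon)$ otherwise. Let user 0 keep $p_0+2p=P_0+2P$ throughout. For small $\varepsilon$ this meets all power constraints. The sum-rate changes by

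$$\tfrac\varepsilon2\big(g(2P)-2g(P)\big)+o(\varepsilon),$$

which is positive for small $\varepsilon$ by Part B of Lemma 3. ■

Part A shows that the sixth-power condition is exact for the inequality (3). It does not show that the capacity formula (29) fails beyond that condition.

# CONCLUSION

For the Gaussian tree networks of Definition 1, successive decoding remains sum-rate optimal well outside the less-noisy regime. With power control, it is optimal at all powers when the sixth powers of the gains sum to at most one at each node. At full power, it is optimal for all weak gains and any number of users once every non-root user has signal-to-noise ratio at least $\bar P\approx1.535$.

These results do not cover every weak network. What remains open are networks that violate both the sixth-power condition and (24), apart from the symmetric cases of Theorem 5. Whether (29) holds for all of them is not settled here.
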